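\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\eps}{\epsilon}
\newcommand{\erm}{\mathrm{ERM}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tr}{\mathrm{tr}}

\title{A Geometric-Mean Law for Empirical Risk Minimization.\\ Implications for Improper Learning of Generalized Linear Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gonen and Shalev-Shwartz proved that empirical risk minimization (ERM) learns bounded generalized linear models from $O(d/\eps)$ examples, whatever the geometry of the instances and predictors. We determine how much any other algorithm can gain by exploiting that geometry. For a family of losses that includes linear and logistic regression, we show that if some learner, proper or not, reaches excess risk $\eps$ with $n$ examples, then ERM reaches $O(\eps)$ with $\sqrt{n\min\{d,n\}/\eps}$ examples. This has two consequences. a) No algorithm saves more than a factor $1/\sqrt{\eps}$ in sample size over ERM, and at equal sample sizes none improves its excess risk beyond the power $4/3$. b) Whenever the $d/n$ stability bound is tight for ERM, it is tight for every algorithm. The comparison has no logarithmic factors, and it is sharp for all $n$, $d$ and $1/n\le\eps\le\min\{d/n,1\}$. It is attained by stochastic gradient descent with a diagonal preconditioner and no projections.
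\end{abstract}

\section{Introduction}

ERM over a convex set of linear predictors has a guarantee that needs very few assumptions. Gonen and Shalev-Shwartz \cite{GS} observed that its average stability does not change under preconditioning. They deduced that $O(d/\eps)$ examples suffice for excess risk $\eps$ when the scalar loss is Lipschitz and strongly convex. In particular, this holds when the instances lie in the unit ball of an arbitrary norm and the predictors lie in the dual ball.

A bound that ignores the norm can be improved in two ways. ERM itself may need fewer than $d/\eps$ examples. In addition, another algorithm may need fewer examples than ERM, for instance by regularizing or by predicting outside the class. We show that the second saving never exceeds the first. Up to a constant factor in the accuracy:
\begin{center}
The sample complexity of ERM is at most the geometric mean\\ of $d/\eps$ and the optimal sample complexity.
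\end{center}
Moreover, $d$ may be replaced by the optimal sample complexity when the latter is smaller. Every lower bound for ERM thus becomes a lower bound for all algorithms. Neither statement can be improved. For example, for $\ell_4$-bounded predictors in dimension $\eps^{-3}$, the bound of \cite{GS} is of order $\eps^{-4}$, ERM needs $\eps^{-7/2}$ examples, and the best algorithm needs $\eps^{-3}$.

The proof turns a successful learner into geometric information about the class. At scales above $\sqrt\eps$, this is done by the classical argument of Fano. The main work is below that scale, where the members of the class are too close to be told apart. There we use labels whose mean is far from the class, yet too weak for the learner to exploit.

Section~\ref{sec:prelim} gives the setting and the basic tools. Section~\ref{sec:main} contains the main theorem and its proof. Section~\ref{sec:impl} derives the lower bounds and constructs matching examples. Section~\ref{sec:related} discusses earlier work.

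\section{Preliminaries}\label{sec:prelim}

\subsection{Setup}

The instance space $\cX$ and the domain $\cW$ are compact convex subsets of $\R^d$. Both contain the origin, and $|w^\top x|\le1$ for all $w\in\cW$ and $x\in\cX$. We call $(\cX,\cW)$ a \emph{norm pair} if the two sets are the unit balls of a norm and its dual. For a distribution $\cD$ on $\cX\times[-1,1]$, the risk of $f:\cX\to\R$ is
\[
L(f)=\E_{(x,y)\sim\cD}\,\phi_y(f(x)),\qquad \phi_y(z)=A(z)-yz .
\]
We identify $w$ with the function $x\mapsto w^\top x$. The function $A:\R\to\R$ is convex and differentiable, and we assume:

\medskip
\noindent\textbf{(B1)} $A'(0)=0$, $|A'|\le1$, and $A'$ is $1$-Lipschitz.\\
\textbf{(B2)} The restriction of $A$ to $[-1,1]$ is twice differentiable, with $A''\ge\alpha>0$.
\medskip

\noindent Thus $\alpha\le1$, and each $\phi_y$ is $2$-Lipschitz and is $\alpha$-strongly convex on $[-1,1]$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on $\alpha$.

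\begin{example}[Linear regression]
Let $A'(z)$ be $z$ clipped to $[-1,1]$, so that $\alpha=1$. On $[-1,1]$, the loss differs from $\frac12(z-y)^2$ by a function of $y$. Clipping a prediction to $[-1,1]$ increases neither loss. Our results therefore apply to the square loss, with absolute constants.
\end{example}

\begin{example}[Logistic regression]
Let $A(z)=\log\cosh z$, so that $\alpha=1/\cosh^2 1$. For $y=\pm1$ we have $\phi_y(z)=\log(1+e^{-2yz})-\log2$.
\end{example}

A learner is a possibly randomized map from an i.i.d.\ sample to a function $\hat f:\cX\to\R$. It is \emph{proper} if its output always belongs to $\cW$. Let $w^\star$ minimize $L$ over $\cW$. Let $\hat w$ minimize the empirical risk $\hat L$ over $\cW$, with any fixed measurable rule for ties. Define
\[
R^\star(n)=\inf_{\hat f}\sup_{\cD}\E_{S\sim\cD^n}[L(\hat f)-L(w^\star)],\qquad
R_\erm(N)=\sup_{\cD}\E_{S\sim\cD^N}[L(\hat w)-L(w^\star)],
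\]
where the infimum is over all learners. Corollary~1 of \cite{GS}, together with the Lipschitz property, gives
\begin{equation}\label{eq:GS}
R_\erm(N)\le\min\Big\{\frac{8d}{\alpha N},\,4\Big\}.
\end{equation}

Throughout, $\theta$ is a vector of independent uniform signs. We use three standard facts.
\begin{itemize}
\item \emph{Contraction} \cite{MZ}. If each $\psi_i$ is $\rho$-Lipschitz, then for bounded functions $a_i$ and $c$,
\[
\E\sup_t\Big[\sum_i\theta_i\psi_i(a_i(t))+c(t)\Big]\le\E\sup_t\Big[\rho\sum_i\theta_ia_i(t)+c(t)\Big].
\]
\item \emph{Concentration} \cite[Chapters 5 and 6]{BLM}. A $\Lambda$-Lipschitz function $F$ of a standard Gaussian vector satisfies $\log\E e^{t(F-\E F)}\le t^2\Lambda^2/2$. For a convex $\Lambda$-Lipschitz function of $\theta$, the same holds for $t\ge0$ with an absolute constant in place of $1/2$.
\item \emph{Kahane's inequality} \cite[Chapter 4]{LT}. For every seminorm, $\E\|\sum_i\theta_ix_i\|^2\lesssim(\E\|\sum_i\theta_ix_i\|)^2$.
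\end{itemize}

\subsection{Localized Complexity}

Given $x_1,\dots,x_N\in\cX$ and $w_0\in\cW$, write
\[
Z(v)=\frac1N\sum_{i=1}^N\theta_i\,v^\top x_i,\qquad
\|v\|_N^2=\frac1N\sum_{i=1}^N(v^\top x_i)^2,\qquad
U(w_0)=\tfrac12(\cW-w_0).
\]
The set $U(w_0)$ is convex and contains the origin. Every $v\in U(w_0)$ satisfies $|v^\top x|\le1$ on $\cX$, and $w_0/2+v\in\cW$. The following is a version of the offset Rademacher bound of \cite{LRS}. We include its short proof.

\begin{lemma}\label{lem:offset}
For every $\cD$, ERM on $N$ examples satisfies
\[
\E[L(\hat w)-L(w^\star)]\le\E[L(\hat w)-\hat L(\hat w)]\le32H,
\]
where
\[
H=\sup_{x_1,\dots,x_N,\,w_0}\ \E_\theta\sup_{v\in U(w_0)}\Big[Z(v)-\frac{\alpha}{16}\|v\|_N^2\Big].
\]
\end{lemma}

\begin{proof}
Put $e=L(\hat w)-L(w^\star)\ge0$ and $\hat e=\hat L(w^\star)-\hat L(\hat w)\ge0$. The middle quantity in the lemma is $\E[e+\hat e]$, which gives the first inequality.

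Let $\|v\|_\cD^2=\E(v^\top x)^2$. Strong convexity and the optimality of $w^\star$ give $e\ge\frac\alpha2\|\hat w-w^\star\|_\cD^2$. Hence
\[
e+\hat e\le2(e+\hat e)-e\le\sup_{w\in\cW}\Big[2(L-\hat L)(w)-2(L-\hat L)(w^\star)-\frac\alpha2\|w-w^\star\|_\cD^2\Big].
\]
Define $G(\lambda)=\E\sup_{v\in U(w^\star)}[Z(v)-\lambda\|v\|_\cD^2]$, where the $x_i$ are now random. Symmetrization, contraction and the substitution $w-w^\star=2v$ give $\E[e+\hat e]\le16G(\lambda)$ for $\lambda=\alpha/8$.

To pass to the empirical norm, apply symmetrization and contraction once more, using that $z^2$ is $2$-Lipschitz on $[-1,1]$:
\[
G(\lambda)\le H+\frac\lambda2\,\E\sup_{v\in U(w^\star)}\big[\|v\|_N^2-2\|v\|_\cD^2\big]
\le H+2\lambda G(1/4)\le H+\tfrac12G(\lambda).
\]
Thus $G(\lambda)\le2H$.
\end{proof}

\subsection{Perturbed Labels}

Our hard distributions share a common form. Fix $w_0\in\cW$ and let $f_0(x)=w_0^\top x/2$. Both $|f_0|$ and $|A'(f_0)|$ are at most $1/2$. For a finitely supported distribution $\mu$ on $\cX$ and a function $u$, let $\cD_{\mu,u}$ be the distribution with
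\[
x\sim\mu,\qquad y\in\{-1,1\},\qquad \E[y\mid x]=A'(f_0(x))+u(x),
\]
provided that this mean lies in $[-1,1]$. We write $\|\cdot\|_\mu$ for the norm of $L_2(\mu)$. The \emph{gain} of the predictor $f_0+h$ is
\[
\Gamma(h)=L(f_0)-L(f_0+h)=\E_{x\sim\mu}\big[u(x)h(x)-B_x(h(x))\big],
\]
where $B_x(t)=A(f_0(x)+t)-A(f_0(x))-A'(f_0(x))\,t$.

\begin{lemma}\label{lem:tools}
The following hold.
\begin{enumerate}
\item[(a)] $0\le B_x(t)\le t^2/2$. If $|a|\le\alpha/4$, then $at-B_x(t)\le a^2/(2\alpha)$ for all $t\in\R$.
\item[(b)] If $u$ is determined by a random variable $\xi$ and $S\sim\cD_{\mu,u}^n$, then the mutual information satisfies $I(\xi;S)\le2n\,\E\|u\|_\mu^2$.
\item[(c)] If a random vector $\xi$ in a Euclidean space satisfies $\log\E e^{\langle\xi,f\rangle}\le\sigma^2\|f\|^2/2$ for all $f$, then $\E\|\E[\xi\mid S]\|^2\le2\sigma^2I(\xi;S)$ for every random variable $S$.
\end{enumerate}
\end{lemma}

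\begin{proof}
(a) The first claim follows from convexity and (B1). By (B2), $B_x(t)\ge\alpha t^2/2$ for $|t|\le1/2$. Convexity then gives $B_x(t)\ge\alpha|t|/4$ for $|t|\ge1/2$. The second claim follows in both ranges.

(b) The $\chi^2$ divergence of a sign with mean $b+a$ from a sign with mean $b$ is $a^2/(1-b^2)$. This is at most $2a^2$ when $|b|\le1/2$. Therefore $I(\xi;S)\le\E\,\KL(\cD_{\mu,u}^n\|\cD_{\mu,0}^n)\le2n\E\|u\|_\mu^2$.

(c) Let $\bar\xi=\E[\xi\mid S]$, and let $K$ be the KL divergence of the posterior of $\xi$ from its prior. The Donsker--Varadhan inequality gives $\langle\bar\xi,f\rangle\le K+\sigma^2\|f\|^2/2$ for every $f$. Choose $f=\bar\xi/\sigma^2$ and use $\E K=I(\xi;S)$.
\end{proof}

\section{The Geometric-Mean Law}\label{sec:main}

Our main theorem bounds ERM at every sample size in terms of the best learner at one sample size.

\begin{theorem}\label{thm:main}
Suppose that $R^\star(n)\le\eps$. Then for every $N\ge1$,
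\[
R_\erm(N)\ \lesssim\ \frac{n\eps}{N}+\frac{\big(\eps^3\,n\min\{d,n\}\big)^{1/4}}{\sqrt N}+\eps\cdot\mathbf 1[d>n].
\]
The same bound holds for $\E_{S\sim\cD^N}[L(\hat w)-\hat L(\hat w)]$, for every $\cD$.
\end{theorem}

The bound is continuous in $\eps$, so we may assume $R^\star(n)<\eps$. Fix a learner $\hat f$ whose expected excess risk on $n$ examples is at most $\eps$ for every distribution. Fix also $x_1,\dots,x_N\in\cX$, and define
\[
V(w_0,r)=\sup\{Z(v):v\in U(w_0),\ \|v\|_N\le r\},\qquad
\omega=\sup_{w_0\in\cW}\E V(w_0,\sqrt\eps).
\]
Since $U(w_0)$ is convex and contains the origin, $V(w_0,r)/r$ is nonincreasing in $r$. We first reduce all scales to $\omega$, and then bound $\omega$ in two ways.

\subsection{Large Scales}

\begin{lemma}\label{lem:coarse}
For all $w_0\in\cW$ and $r>0$, we have $\E V(w_0,r)\lesssim\omega+r\sqrt{n\eps/N}$.
\end{lemma}

\begin{proof}
All distances are in $\|\cdot\|_N$. Put $r_0^2=512\eps/\alpha$, and let $s\ge r_0$. Suppose that $w_1,\dots,w_K\in\cW$ lie within $2s$ of some $w_0\in\cW$ and have pairwise distances greater than $s$. We claim that
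\begin{equation}\label{eq:pack}
\log K\le4nr_0^2.
\end{equation}
Assume $K\ge2$. The vectors $v_j=\frac{r_0}{2s}(w_j-w_0)$ belong to $U(w_0)$, have norm at most $r_0$, and are $r_0/2$-separated. Let $\mu$ be the empirical distribution of the $x_i$. Put $f_j(x)=f_0(x)+v_j^\top x$ and $u_j=A'(f_j)-A'(f_0)$, so that $\|u_j\|_\mu\le r_0$.

Under $\cD_{\mu,u_j}$, the predictor $f_j$ belongs to the class and minimizes the risk pointwise. By (B2) and convexity, the excess risk of any $f$ is at least $\frac\alpha2\|f^c-f_j\|_\mu^2$, where $f^c$ is $f$ clipped to $[-1,1]$. Draw $j$ uniformly, and estimate it by the $f_j$ closest to $\hat f^c$. An error forces an excess risk of at least $\frac\alpha2(r_0/4)^2=16\eps$, so its probability is at most $1/16$. The binary entropy of $1/16$ is less than $\frac7{16}\log2$. Fano's inequality and Lemma~\ref{lem:tools}(b) thus give $\frac12\log K\le I(j;S)\le2nr_0^2$, which is \eqref{eq:pack}.

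If $2r\le r_0$, then $\E V(w_0,r)\le\frac{r_0}{2\sqrt\eps}\,\omega\lesssim\omega$. Otherwise choose an integer $J\ge1$ with $2r\le R:=2^Jr_0<4r$. Build a tree of depth $J$ with root $w_0$. The children of a node $t$ at level $j-1$ form a maximal $2^{-j}R$-separated subset of $\{w\in\cW:\|w-t\|_N\le2^{1-j}R\}$. By \eqref{eq:pack}, level $j$ has at most $\exp(4nr_0^2j)$ nodes.

Every $w\in\cW$ within $2r$ of $w_0$ is within $r_0$ of some leaf $t$. We split $Z(w-w_0)$ along the path to $t$. The variable $Z(v)$ is sub-Gaussian with variance parameter $\|v\|_N^2/N$. The expected maxima over the edges of the $J$ levels therefore sum to at most
\[
\sum_{j=1}^J2^{1-j}R\sqrt{8nr_0^2j/N}\lesssim r\sqrt{n\eps/N}.
\]
The remaining increment satisfies $Z(w-t)\le2V(t,r_0/2)\lesssim V(t,\sqrt\eps)$. The last quantity is a convex $\sqrt{\eps/N}$-Lipschitz function of $\theta$. By concentration,
\[
\E\max_{\text{leaves }t}V(t,\sqrt\eps)\lesssim\omega+\sqrt{\eps/N}\,\sqrt{nr_0^2J}\lesssim\omega+r\sqrt{n\eps/N},
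\]
where we used $r_0\sqrt J\le R$.
\end{proof}

\subsection{Small Scales: Preconditioned Perturbations}

The next two lemmas use the following consequence of the choice of $\hat f$. Draw $\cD_{\mu,u}$ at random, and let $v\in U(w_0)$ depend on the draw. Since $w_0/2+v\in\cW$,
\begin{equation}\label{eq:bayes}
\E\,\Gamma(v)\le\eps+\E\,\Gamma(\hat f-f_0).
\end{equation}
We will make the left side grow linearly with the size of the perturbation, with slope proportional to $\E V(w_0,\sqrt\eps)$. The gain of the learner will be bounded by the fourth power of that size. This is the source of the exponent $3/4$.

\begin{lemma}\label{lem:gauss}
If $d\le n$, then $\omega\lesssim(\eps^3nd)^{1/4}/\sqrt N$.
\end{lemma}

\begin{proof}
Fix $w_0$. Let $\hat C=\frac1N\sum_ix_ix_i^\top$ have rank $k\le d$. We may assume $k\ge1$, and we work in the range of $\hat C$, identified with $\R^k$.

We first remove points of high leverage by a change of density, a device familiar from the theory of subspaces of $L_p$ \cite{Lewis}. The numbers $t_i=1+x_i^\top\hat C^{-1}x_i/k$ have average $2$. Let $\mu$ put mass $t_i/(2N)$ on the point $x_i/\sqrt{t_i}\in\cX$. Its second moment matrix is $C=\hat C/2$. The preconditioned instance $\tilde x=C^{-1/2}x$ satisfies
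\[
\E_\mu\tilde x\tilde x^\top=I_k,\qquad\|\tilde x\|^2\le2k,\qquad\E_\mu\|\tilde x\|^4\le2k^2.
\]
Let $g\sim\mathcal N(0,I_k)$ and $\sigma>0$. Let $u_g(x)$ be $\sigma g^\top\tilde x$ clipped to $[-\alpha/4,\alpha/4]$, and draw $S\sim\cD_{\mu,u_g}^n$.

\emph{The learner.} For $f\in L_2(\mu)$, the function $g\mapsto\langle u_g,f\rangle_\mu$ is odd and $\sigma\|f\|_\mu$-Lipschitz. By Gaussian concentration, Lemma~\ref{lem:tools}(c) applies to $\xi=u_g$. Condition on $S$, and use parts (a), (c) and (b) of that lemma in turn:
\[
\E\,\Gamma(\hat f-f_0)\le\frac{\E\|\E[u_g\mid S]\|_\mu^2}{2\alpha}\le\frac{\sigma^2I(u_g;S)}{\alpha}\le\frac{2\sigma^4nk}{\alpha}.
\]

\emph{The class.} Every $v\in U(w_0)$ with $\|v\|_N\le\sqrt\eps$ also has $\|v\|_\mu\le\sqrt\eps$. Hence
\[
\Gamma(v)\ge\sigma g^\top C^{1/2}v-\sqrt\eps\,\|u_g-\sigma g^\top\tilde x\|_\mu-\eps/2.
\]
Clipping changes a number $t$ by at most $t^2/\alpha$. Consequently,
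\[
\E\|u_g-\sigma g^\top\tilde x\|_\mu\le\frac{\sigma^2}{\alpha}\big(3\E_\mu\|\tilde x\|^4\big)^{1/2}\le\frac{3\sigma^2k}{\alpha}.
\]
The vector $C^{1/2}g$ has the law of $(2N)^{-1/2}\sum_i\theta_i|\gamma_i|x_i$, where the $\gamma_i$ are independent standard normal variables. By Jensen's inequality, the expected supremum of $g^\top C^{1/2}v$ over these $v$ is at least $\sqrt{N/\pi}\,\E V(w_0,\sqrt\eps)$.

Substituting both estimates in \eqref{eq:bayes} gives
\[
\sigma\sqrt{N/\pi}\ \E V(w_0,\sqrt\eps)\le\frac{3\eps}2+\frac{3\sigma^2k\sqrt\eps}{\alpha}+\frac{2\sigma^4nk}{\alpha}.
\]
Take $\sigma^4=\eps/(nk)$. Since $k\le n$, the right side is $\lesssim\eps$, and the lemma follows.
\end{proof}

\subsection{Small Scales: Removing the Dimension}

When the dimension is large, we perturb each point independently. The learner can then profit only at points it has already seen. We make predictions at those points costly by randomizing the marginal, so that a point seen once is likely to carry substantial mass with uninformative labels.

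\begin{lemma}\label{lem:decoy}
In every dimension, $\omega\lesssim\eps+(\eps^3n^2)^{1/4}/\sqrt N$.
\end{lemma}

\begin{proof}
Fix $w_0$ and $0<\tau\le\alpha/4$. Draw $\theta\in\{-1,1\}^N$. Independently, draw a probability vector $\beta$ from the Dirichlet distribution with all $N$ parameters equal to $n/N$. Each example has one of two equally likely types:
\begin{itemize}
\item A \emph{signal} has a uniform index $j\in[N]$ and a $\pm1$ label with mean $A'(f_0(x_j))+\tau\theta_j$.
\item A \emph{decoy} has an index $j\sim\beta$ and a $\pm1$ label with mean $A'(f_0(x_j))$.
\end{itemize}
In both cases the instance is $x_j$. Let $S$ record the indices and labels of the $n$ examples, but not their types. The input of the learner is a function of $S$. Index $j$ has probability $\mu_j=(1/N+\beta_j)/2$, and
\[
\Gamma(h)=\sum_{j=1}^N\Big[\frac{\tau\theta_j}{2N}h(x_j)-\mu_jB_{x_j}(h(x_j))\Big].
\]

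\emph{The class.} Let $v$ attain $V(w_0,\sqrt\eps)$. It depends only on $\theta$, and $\E\mu_j=1/N$. Thus
\[
\E\,\Gamma(v)\ge\frac\tau2\,\E V(w_0,\sqrt\eps)-\frac\eps2.
\]

\emph{The learner.} Write $\bar\theta_j=\E[\theta_j\mid S]$ and $\bar\mu_j=\E[\mu_j\mid S]\ge1/(2N)$. Apply Lemma~\ref{lem:tools}(a) with $a=\tau\bar\theta_j/(2N\bar\mu_j)$ to get
\begin{equation}\label{eq:decoygain}
\E[\Gamma(\hat f-f_0)\mid S]\le\sum_{j=1}^N\frac{\tau^2\bar\theta_j^2}{8\alpha N^2\bar\mu_j}.
\end{equation}
If $j$ does not occur in $S$, then $\bar\theta_j=0$. We claim that if it does occur, then $\bar\mu_j\ge1/(36n)$.

Suppose that example $i$ has index $j$ and label $y$. Condition only on the other examples and their types. If these include $c$ decoys, of which $c_j$ have index $j$, the conditional mean of $\beta_j$ is
\begin{equation}\label{eq:dirichlet}
\frac{n/N+c_j}{n+c}\ge\frac1{2N}.
\end{equation}
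Each label of a decoy has probability at least $1/4$. So the conditional probability that example $i$ is a decoy with value $(j,y)$ is at least $1/(16N)$. The conditional probability that it is a signal with this value is at most $1/(2N)$. By Bayes' rule and averaging over the other types, example $i$ is a decoy with probability at least $1/9$ given $S$. Now condition on $S$ and all $n$ types. If example $i$ is a decoy, the posterior mean formula in \eqref{eq:dirichlet} gives $\beta_j$ a mean of at least $1/(2n)$. Since $\mu_j\ge\beta_j/2$, the claim follows.

Given $\beta$, the mean label at index $j$ is perturbed by $\tau\theta_j/(2N\mu_j)$, which has absolute value at most $\tau$. Lemma~\ref{lem:tools}(b), with indices in place of instances, gives $I(\theta;S)\le I(\theta;S\mid\beta)\le2n\tau^2$. By Lemma~\ref{lem:tools}(c), $\E\|\bar\theta\|^2\le4n\tau^2$. Hence the expectation of \eqref{eq:decoygain} is at most $18\tau^4n^2/(\alpha N^2)$.

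Inequality \eqref{eq:bayes} now gives
\[
\tau\,\E V(w_0,\sqrt\eps)\le3\eps+\frac{36\tau^4n^2}{\alpha N^2}.
\]
Take $\tau=\min\{\alpha/4,\ (\eps N^2/n^2)^{1/4}\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $w_0$, and put $r^2=\omega+n\eps/N$ and $V=V(w_0,r)$. Lemma~\ref{lem:coarse} gives $\E V\lesssim r^2$. The supremum of $|Z|$ over the set defining $V$ is a seminorm of $\sum_i\theta_ix_i$, and its mean is at most $2\E V$. Kahane's inequality therefore gives $\E V^2\lesssim r^4$.

If $v\in U(w_0)$ and $\|v\|_N>r$, then $Z(v)\le V\|v\|_N/r$. It follows that
\[
\E\sup_{v\in U(w_0)}\Big[Z(v)-\frac\alpha{16}\|v\|_N^2\Big]\le\E V+\frac{4\,\E V^2}{\alpha r^2}\lesssim\omega+\frac{n\eps}N.
\]
Bound $\omega$ by Lemma~\ref{lem:gauss} if $d\le n$, and by Lemma~\ref{lem:decoy} otherwise. These bounds do not depend on $w_0$ or on the $x_i$, so Lemma~\ref{lem:offset} completes the proof.
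\end{proof}

\begin{remark}
Only Lemma~\ref{lem:gauss} uses the linear structure of $\cX$. Subject to the usual conditions of measurability and existence of minimizers, the bound $n\eps/N+(\eps^3n^2)^{1/4}/\sqrt N+\eps$ therefore holds for every convex class of $[-1,1]$-valued functions that contains the zero function.
\end{remark}

\section{Some Implications}\label{sec:impl}

\subsection{Lower Bounds for Every Learner}

Let $n^\star(\eps)$ be the least $n\ge1$ with $R^\star(n)\le\eps$. Let $n_\erm(\eps)$ be the least $n\ge1$ such that $R_\erm(N)\le\eps$ for all $N\ge n$.

\begin{corollary}[Sample complexity]\label{cor:sample}
There is a constant $C_\alpha$ such that for all $\cX$, $\cW$ and $0<\eps\le1$,
\[
n_\erm(C_\alpha\eps)\le\left\lceil\min\left\{\sqrt{n^\star(\eps)\cdot\frac d\eps},\ \ \frac{n^\star(\eps)}{\sqrt\eps}\right\}\right\rceil.
\]
\end{corollary}

\begin{proof}
Put $n=n^\star(\eps)$ and $k=\min\{d,n\}$, and let $N\ge\sqrt{nk/\eps}$. If $k\ge n\eps$, then $N\ge n$ and each term in Theorem~\ref{thm:main} is at most $\eps$. If $k<n\eps$, then $k=d$ and $N\ge d/\eps$, so \eqref{eq:GS} applies.
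\end{proof}

Next we compare learners at the same sample size. For a sample $S$ of size $n+1$, let $\hat w_i$ be the output of ERM with example $i$ removed. The \emph{average stability} studied in \cite{GS} is
\[
\Delta(S)=\frac1{n+1}\sum_{i=1}^{n+1}\big[\phi_{y_i}(\hat w_i^\top x_i)-\phi_{y_i}(\hat w^\top x_i)\big].
\]

\begin{corollary}[Excess risk and stability]\label{cor:risk}
Let $k=\min\{d,n\}$. For all $\cX$ and $\cW$,
\[
\frac{R^\star(n)}{k/n}\ \gtrsim\ \left(\frac{R_\erm(n)}{k/n}\right)^{4/3}.
\]
In particular, $R^\star(n)\gtrsim R_\erm(n)^{4/3}$. Both inequalities remain true with $\sup_\cD\E\Delta(S)$ in place of $R_\erm(n)$.
\end{corollary}

\begin{proof}
Let $\eps=R^\star(n)$. By \eqref{eq:GS}, $\eps\lesssim k/n$. For $N\in\{n,n+1\}$, the bound in Theorem~\ref{thm:main} is therefore $\lesssim\eps^{3/4}(k/n)^{1/4}$. This proves the claim for $R_\erm$. For stability, observe that
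\[
\E\Delta(S)=\E_{\cD^n}[L(\hat w)-L(w^\star)]+\E_{\cD^{n+1}}[L(w^\star)-\hat L(\hat w)].
\]
The last term is at most $\E_{\cD^{n+1}}[L(\hat w)-\hat L(\hat w)]$, so Theorem~\ref{thm:main} bounds both terms.
\end{proof}

Thus, if the expected average stability of ERM is of order $d/n$ for even one distribution, then every algorithm has worst-case excess risk $\Omega(d/n)$ on the same pair $(\cX,\cW)$.

\subsection{Preconditioned SGD Attains the Lower Bounds}

We now show that the gap allowed by Theorem~\ref{thm:main} does occur. Write $\mathcal B_p^d$ for the unit ball of $\ell_p^d$.

\begin{theorem}\label{thm:example}
Let $4\le p\le\infty$, $1/p+1/q=1$ and $0<b\le1$. Take $\cX=\mathcal B_q^d$ and $\cW=b\,\mathcal B_p^d$, and put $\delta=b\,d^{-1/p}$.
\begin{enumerate}
\item[(a)] For $N\ge d$, every proper learner with $N$ examples has worst-case expected excess risk $\gtrsim\min\{d/N,\ \delta\sqrt{d/N}\}$.
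\item[(b)] For $n\ge d$, we have $R^\star(n)\lesssim(\delta^4d/n)^{1/3}+1/n$.
\end{enumerate}
\end{theorem}

Part (b) needs a bound for stochastic gradient descent (SGD) in which the noise term is quadratic in the step size. We obtain it from a replace-one stability argument.

\begin{lemma}\label{lem:sgd}
Let $(x_t,y_t)_{t\le m}$ be i.i.d.\ in $\R^d\times[-1,1]$, with $\eta\|x_t\|^2\le1$, and let $C=\E x_tx_t^\top$. Starting at $w_1=0$, run
\[
w_{t+1}=w_t-\eta g_t,\qquad g_t=\big(A'(w_t^\top x_t)-y_t\big)x_t.
\]
Then $\bar w=\frac1m\sum_{t\le m}w_t$ satisfies, for every $w\in\R^d$,
\[
\E L(\bar w)-L(w)\le\frac{\|w\|^2}{2\eta m}+13\eta^2m\,\tr(C^2)+\frac1m.
\]
\end{lemma}

\begin{proof}
Convexity and the usual telescoping identity give
\begin{equation}\label{eq:regret}
m\big(\E L(\bar w)-L(w)\big)\le\frac{\|w\|^2-\E\|w_{m+1}-w\|^2}{2\eta}+\frac\eta2\sum_t\E\|g_t\|^2.
\end{equation}
We show that the negative term cancels most of the last sum. Write $g_t=\bar g_t+\zeta_t$, where $\bar g_t=\nabla L(w_t)$. The $\zeta_t$ are martingale differences. Expanding $\E\|w_{m+1}-w+\eta\sum_t\zeta_t\|^2\ge0$ gives
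\begin{equation}\label{eq:variance}
\E\|w_{m+1}-w\|^2\ge-2\eta\sum_t\E\langle w_{m+1},\zeta_t\rangle-\eta^2\sum_t\E\|\zeta_t\|^2.
\end{equation}

Fix $t$. Let $w'_s$ and $g'_s$ denote the run in which example $t$ is replaced by an independent copy. Put $D_s=w_s-w'_s$ and $v=D_{t+1}=-\eta(g_t-g'_t)$. Given the first $t-1$ examples, $w'_{m+1}$ is independent of $g_t$ and has the same law as $w_{m+1}$. Hence
\begin{equation}\label{eq:swap}
\E\langle w_{m+1},\zeta_t\rangle=\E\langle D_{m+1},g_t\rangle=-\eta\E\|\zeta_t\|^2+\E\langle D_{m+1}-v,g_t\rangle.
\end{equation}
For $s>t$, assumption (B1) gives $D_{s+1}=D_s-\eta h_s(x_s^\top D_s)x_s$ for some $h_s\in[0,1]$. Since $\eta\|x_s\|^2\le1$,
\begin{align*}
\|D_{s+1}-v\|^2-\|D_s-v\|^2
&\le-\eta h_s(x_s^\top D_s)^2+2\eta h_s(x_s^\top D_s)(x_s^\top v)\\
&\le-\frac\eta2h_s(x_s^\top D_s)^2+2\eta(x_s^\top v)^2.
\end{align*}
Summing over $s>t$ gives $\sum_{s>t}h_s(x_s^\top D_s)^2\le4\sum_{s>t}(x_s^\top v)^2$.

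These $x_s$ are independent of $(v,g_t)$. Also $\E g_t^\top Cg_t\le4\tr(C^2)$ and $\E v^\top Cv\le8\eta^2\tr(C^2)$. By Cauchy--Schwarz,
\begin{align*}
\E\langle D_{m+1}-v,g_t\rangle&=-\eta\,\E\sum_{s>t}h_s(x_s^\top D_s)(x_s^\top g_t)\\
&\le\eta\sqrt{32m\eta^2\tr(C^2)}\sqrt{4m\,\tr(C^2)}\le12\eta^2m\,\tr(C^2).
\end{align*}
Substitute this bound, \eqref{eq:swap} and \eqref{eq:variance} into \eqref{eq:regret}. The terms $\E\|\zeta_t\|^2$ cancel, leaving
\[
\E L(\bar w)-L(w)\le\frac{\|w\|^2}{2\eta m}+\frac\eta{2m}\sum_t\E\|\bar g_t\|^2+12\eta^2m\,\tr(C^2).
\]
Finally, $\|\bar g_t\|^2\le4\|C\|_{\mathrm{op}}$ and $2\eta\|C\|_{\mathrm{op}}\le1/m+\eta^2m\,\tr(C^2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:example}]
(a) Take $w_0=0$, let $\mu$ be uniform on $e_1,\dots,e_d$, and let $u(e_j)=\tau\theta_j$ with $\tau=\frac\alpha8\sqrt{d/N}$. Put $s=\min\{\delta,\tau\}$. The predictor $s\theta\in\cW$ has gain at least $\tau s-s^2/2\ge\tau s/2$.

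By Lemma~\ref{lem:tools}(b) and (c), the posterior mean $\bar\theta$ satisfies $\E\|\bar\theta\|^2\le4N\tau^2=\alpha^2d/16$. Every $w\in\cW$ has $\|w\|_2\le\delta\sqrt d$. By Cauchy--Schwarz and $B_x\ge0$, a proper learner has expected gain at most $\tau\delta/4$. By Lemma~\ref{lem:tools}(a), its expected gain is also at most $\tau^2\E\|\bar\theta\|^2/(2\alpha d)\le\tau^2/32$. Its expected excess risk, averaged over $\theta$, is therefore at least $\tau s/4$.

(b) We may assume $n\ge2$. Put $m=\lfloor n/2\rfloor$, so that $d\le3m$. Write $a_j(x)=|x_j|^{4/3}$, where $x_j$ is now the $j$th coordinate of $x$. Since $q\le4/3$, we have $\sum_ja_j(x)\le1$ on $\cX$. Since $p\ge4$, we have $\|w\|_4\le M:=\delta d^{1/4}$ on $\cW$.

From the first $m$ instances $x^{(1)},\dots,x^{(m)}$, form a diagonal preconditioner:
\[
s_j=\frac1m\Big(1+\sum_{i=1}^ma_j(x^{(i)})\Big),\qquad\tilde x_j=s_j^{-1/4}x_j.
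\]
Run the SGD of Lemma~\ref{lem:sgd} on the next $m$ preconditioned examples, with $\eta=\frac12(M/m)^{2/3}$, and output $x\mapsto\bar w^\top\tilde x$. This step size is admissible, because $\|\tilde x\|^2\le\sqrt m$ and $\eta\sqrt m=\frac12(\delta^4d/m)^{1/6}\le1$.

In the new coordinates, $w^\star$ becomes the vector $\tilde w$ with entries $s_j^{1/4}w_j^\star$. Since $\sum_js_j\le4$, Cauchy--Schwarz gives $\|\tilde w\|^2\le2M^2$.

Let $C$ be the second moment matrix of $\tilde x$ given the preconditioner. For two fresh independent instances $x$ and $x'$,
\[
(\tilde x^\top\tilde x')^2\le\Big(\sum_j\frac{a_j(x)a_j(x')}{s_j}\Big)\Big(\sum_j\sqrt{a_j(x)a_j(x')}\Big)\le\sum_j\frac{a_j(x)a_j(x')}{s_j}.
\]
Since $a_j(x')\le1$, exchangeability gives, with the convention $0/0=0$,
\[
\E\frac{a_j(x')}{s_j}\le m\,\E\frac{a_j(x')}{a_j(x')+\sum_ia_j(x^{(i)})}\le\frac m{m+1}.
\]
Hence $\E\,\tr(C^2)=\E(\tilde x^\top\tilde x')^2\le\sum_j\E a_j(x)\le1$. Apply Lemma~\ref{lem:sgd} conditionally on the preconditioner, and then average. The expected excess risk is at most
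\[
\frac{M^2}{\eta m}+13\eta^2m+\frac1m\le6\Big(\frac{\delta^4d}{m}\Big)^{1/3}+\frac1m.\qedhere
\]
\end{proof}

\begin{corollary}[Sharpness]\label{cor:sharp}
Let $n,d\ge1$, $k=\min\{d,n\}$ and $1/n\le\eps\le k/n$. There are $\cX,\cW\subset\R^d$ such that
\[
R^\star(n)\lesssim\eps\qquad\text{and}\qquad
R_\erm(N)\gtrsim\frac{(\eps^3nk)^{1/4}}{\sqrt N}\quad\text{for all }n\le N\le\sqrt{nk/\eps}.
\]
If $d\le n$ and $\eps\ge n^{-1/3}$, they can be chosen to be a norm pair.
\end{corollary}

\begin{proof}
Let $\delta=(\eps^3n/k)^{1/4}$. In the stated range, $\delta^2\le\eps\le\sqrt{k\eps/n}\le k/N\le1$. Apply Theorem~\ref{thm:example} in $\R^k\subseteq\R^d$, with $p=\infty$ and $b=\delta$. If $d\le n$ and $\eps\ge n^{-1/3}$, then $\delta\ge d^{-1/4}$. In that case we may instead take $b=1$ and choose $p\in[4,\infty]$ with $d^{-1/p}=\delta$.
\end{proof}

Theorem~\ref{thm:main} is thus exact from $N=n$ until ERM reaches accuracy of order $\eps$. Taking $N=\lfloor\sqrt{nk/\eps}\rfloor$ matches Corollary~\ref{cor:sample}, and taking $N=n$ matches Corollary~\ref{cor:risk}. For a concrete case, consider linear regression with $\cX=\mathcal B_{4/3}^n$ and $\cW=\mathcal B_4^n$. Theorem~\ref{thm:example} and Corollary~\ref{cor:risk} together give
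\[
R_\erm(n)\asymp n^{-1/4},\qquad R^\star(n)\asymp n^{-1/3}.
\]
For $\eps<n^{-1/3}$, our extremal examples are not norm pairs. We have not determined whether norm pairs obey a stronger inequality in that range.

\section{Related Work}\label{sec:related}

\subsection{Fast Rates from Stability}

Koren and Levy \cite{KL} used average stability to prove an $O(d/n)$ rate for regularized exp-concave ERM. Gonen and Shalev-Shwartz \cite{GS} removed the regularizer for generalized linear models. Lower bounds of order $d/n$ are known for particular geometries \cite{MZJ,Shamir}. Corollary~\ref{cor:risk} instead applies separately to each pair $(\cX,\cW)$. Our loss assumptions are narrower than those of \cite{GS}, whose bound needs neither smoothness nor the form $A(z)-yz$.

\subsection{Comparing ERM with the Optimum}

In well-specified regression, least squares can be suboptimal over convex classes \cite{BM,Chatterjee}, and the minimax risk is governed by local entropy \cite{YB,Neykov}. Lemma~\ref{lem:coarse} is the standard Fano and chaining argument from this literature. The localization that follows it is in the spirit of \cite{BBM,LRS}.

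The closest comparison theorem we know is that of Prasadan and Neykov \cite{PN}, for the well-specified Gaussian sequence model. Up to logarithmic factors, it bounds the \emph{risk} of least squares by the geometric mean of the minimax risk and the trivial risk. In our notation, this corresponds to the exponent $2$ in place of $4/3$ in Corollary~\ref{cor:risk}. It is what Lemma~\ref{lem:coarse} yields with the elementary estimate $\omega\le\sqrt{\eps d/N}$. That estimate falls to $\eps$ only at $N=d/\eps$, so it gives no saving in sample size over \eqref{eq:GS}. Lemmas~\ref{lem:gauss} and~\ref{lem:decoy} improve on it because the learner must also succeed under misspecification.

\subsection{Lower Bounds under Misspecification}

For classes with entropy of order $t^{-p}$ at scale $t$, where $p>2$, Rakhlin, Sridharan and Tsybakov \cite{RST} proved an upper bound of order $n^{-1/p}$ on the minimax excess risk. They also exhibited such a class with a lower bound of order $n^{-1/(p-1)}$, which corresponds to $\eps^{-(p-1)}$ examples. Their work shows that misspecification can make learning strictly harder than estimation, and we build on this idea. For each of our classes, Corollary~\ref{cor:sample} turns a lower bound of order $\eps^{-p}$ for ERM into one of order $\eps^{-(p-1/2)}$ for all learners.

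Lemma~\ref{lem:tools}(c) is a vector form of the information bounds in \cite{RZ,XR}. The idea of hiding informative light points among uninformative heavy ones, used in Lemma~\ref{lem:decoy}, comes from lower bounds for closeness testing \cite{BFRSW}.

\subsection{Improper Learning}

Va\v{s}kevi\v{c}ius and Zhivotovskiy \cite{VZ} showed that least squares over a Euclidean ball of radius about $\sqrt d$ can lose a factor $\sqrt d$ against improper learners. This answered a question of Shamir \cite{Shamir} that is also raised in \cite{GS}. Foster et al.\ \cite{FKLMS} obtained large improvements for logistic regression over balls of large radius. Both results rely on large predictions, for which the Lipschitz or strong convexity constant of the loss deteriorates. In our setting these constants are fixed, and the whole gap is due to the geometry of $\cX$ and $\cW$.

\subsection{SGD and Preconditioning}

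The coupling in Lemma~\ref{lem:sgd} follows Hardt, Recht and Singer \cite{HRS}. Noise terms that are quadratic in the small eigenvalues are familiar from analyses of SGD for least squares \cite{DB}, where the recursion is linear. Our preconditioner resembles diagonal AdaGrad \cite{DHS}, with exponents adapted to $\ell_4$. Vary et al.\ \cite{VFKR} study the average stability of preconditioned SGD and the cost of a poorly chosen preconditioner. Here the role of SGD is to show that the comparison in Theorem~\ref{thm:main} cannot be improved.

\end{document}
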